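\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rep}{\operatorname{rep}}
\newcommand{\comv}{c_{\mathrm{OMv}}}

\title{Min-Plus Products and Dynamic Programming\\with Few Sign Patterns under Row and Column Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Monge property forbids one ordered $2\times2$ sign pattern under all row and column shifts. We show that forbidding any fixed sign pattern gives truly subquadratic min-plus vector products after polynomial preprocessing. A matrix has \emph{threshold exponent} $d$ if, under all shifts, every list of $t$ rows displays $\Oh(t^d)$ sign vectors, and so does every list of $t$ columns. For fixed $d\ge1$ and an explicit real $n\times n$ matrix $B$ of this kind, $\Oh(n^{3+1/d})$ expected preprocessing time lets us compute $x\otimes B$ exactly, for any real vector $x$, in $n^{2-1/d+o(1)}$ expected time. The algorithm needs no row order, column order or geometric representation.

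The same query bound holds for partition recurrences whose costs have threshold exponent $d$. Including preprocessing, $A\otimes B$ takes $n^{3-1/(d+2)+o(1)}$ expected time for arbitrary real $A$. Vector products remain truly subquadratic when a fixed pattern occurs in a polynomially small fraction of the submatrices of its size.

For every integer $d\ge2$, a smaller query exponent would refute the online matrix-vector (OMv) conjecture. We also classify the matrix classes closed under submatrices. Either some sign pattern is excluded and our algorithm applies, or every Boolean matrix is a sign pattern of a member of the same size.
\end{abstract}

\section{Introduction}

One step of a dynamic program with transition costs $B$ maps a vector $x$ to the min-plus product $(x\otimes B)_j=\min_k\{x_k+B_{kj}\}$. For a Monge matrix, SMAWK~\cite{SMAWK} performs this step in $\Oh(n)$ time. Chen~\cite{Chen} showed that $\Oh(n\log n+s\log^3n)$ time suffices, after quadratic preprocessing, when $s$ adjacent Monge inequalities fail. Both results rely on one particular inequality and on given row and column orders. We ask which cost matrices admit a polynomial saving at all, and how large the saving is.

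Call the matrix with entries $x_k+B_{kj}-y_j$ a \emph{shift} of $B$. A finite $2\times2$ submatrix violates the Monge inequality exactly when some shift makes its antidiagonal negative and its diagonal nonnegative. The Monge property is therefore a restriction on the signs of all shifts, and we measure such restrictions by counting.

Take $t$ pairs $(k_1,\theta_1),\dots,(k_t,\theta_t)$, each consisting of a row and a real number, where rows may repeat. Together with a real vector $y$, they give column $j$ the \emph{sign vector}
\begin{equation}\label{eq:sign}
\bigl(\one\{\theta_i+B_{k_ij}<y_j\}\bigr)_{i=1}^{t}.
\end{equation}
Let $\pi_B(t)$ be the largest number of distinct sign vectors among the columns, over all choices of the pairs and of $y$. We say that $B$ has \emph{threshold exponent $d$ with constant $\kappa$} if
\begin{equation}\label{eq:exponent}
\pi_B(t)\le\kappa t^d\quad\text{and}\quad\pi_{B^{\mathsf T}}(t)\le\kappa t^d\qquad\text{for all }t\ge1.
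\end{equation}
This condition is unaffected by shifts and by permutations of the rows or columns, and every submatrix inherits it.

\subsection{Main results}

Throughout, $d\ge1$ and $\kappa\ge1$ are constants known to the algorithm, and entries lie in $\mathbb R\cup\{+\infty\}$. Table~\ref{tab:main} collects the bounds.

\begin{table}[ht]
\centering\small
\caption{Expected running times for explicit inputs of threshold exponent $d$. The shortest-path algorithm is correct with high probability. The other three are always correct.}\label{tab:main}
\begin{tabularx}{\linewidth}{@{}lXll@{}}
\toprule
\textbf{Problem}&\textbf{Structured input}&\textbf{Preprocessing}&\textbf{Time}\\
\midrule
Vector product (Thm.~\ref{thm:vector})&$B$&$\Oh(n^{3+1/d})$&$n^{2-1/d+o(1)}$\\
Partition DP (Cor.~\ref{cor:dp})&Rectangles of block costs&$\Oh(n^{3+1/d})$&$n^{2-1/d+o(1)}$\\
Matrix product (Cor.~\ref{cor:product})&One factor&included&$n^{3-1/(d+2)+o(1)}$\\
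APSP (Cor.~\ref{cor:apsp})&Nonnegative arc lengths&included&$n^{3-1/(2d+3)+o(1)}$\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{Vector products.}
Our main result, Theorem~\ref{thm:vector}, computes $x\otimes B$ and a minimizing row for each column in
\[
n^{2-1/d}\cdot2^{\Oh(\sqrt{\log n\log\log n})}
\]
expected time, after $\Oh(n^{3+1/d})$ expected preprocessing time. The vector is arbitrary and may depend on earlier answers. The bound does not depend on the size of the entries or on the number of distinct values. It gives $n^{7/4+o(1)}$ for the entrywise maximum of two matrices that are Monge in unrelated, unknown orders. It gives $n^{2-1/(q-1)+o(1)}$ for the distances among $n$ terminals of a $K_q$-minor-free digraph with positive lengths (Proposition~\ref{prop:families}).

\paragraph{Forbidden patterns and few violations.}
If some $h\times h$ sign pattern occurs in no shift of $B$, then $B$ has threshold exponent $d_h=h+\lceil\log_2h\rceil$ (Lemma~\ref{lem:pattern}). If the pattern can be produced in at most an $n^{-\gamma}$ fraction of the $h\times h$ submatrices, for fixed $0<\gamma\le2h$, then polynomial preprocessing gives query exponent $2-\gamma/((2h+1)d_h)$ (Theorem~\ref{thm:violations}).

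\paragraph{Lower bounds and a dichotomy.}
Let $\comv\le2$ be the query exponent of Boolean matrix-vector multiplication with polynomial preprocessing. For integer $d\ge2$, Theorem~\ref{thm:lower} places the best query exponent for threshold exponent $d$ between $(1-\frac1{2d})\comv$ and $2-\frac1d$. These coincide under the OMv conjecture. The hard instances have entries $0$ and $1$, so under that conjecture real weights do not raise the exponent. Theorem~\ref{thm:dichotomy} shows that a class closed under submatrices either has a finite threshold exponent or simulates every Boolean matrix.

\subsection{The recursion}

\paragraph{Pivot rows.}
Fix a row $p$. The set of columns on which row $k$ beats $p$ depends on $x$ only through $x_k-x_p$. The bound on $\pi_B$ gives a column order, chosen for $p$, in which every such set consists of about $n^{1-1/d}$ intervals. With $r$ random pivots, we can thus describe all entries that beat every pivot in about $rn^{2-1/d}$ time, and about $n^2/r$ entries survive. Inspecting the survivors directly gives only the exponent $2-1/(2d)$.

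\paragraph{Rectangles at all scales.}
We instead take $n^{o(1)}$ pivots and cover the surviving entries by rectangles, which become recursive subproblems. In a subproblem with $m$ rows and $N$ columns, we group the rows by the pattern of their survivors on $t$ random columns. The bound on $\pi_{B^{\mathsf T}}$ leaves $\Oh(t^d)$ groups, and two rows in a group disagree on about $N/t$ columns at most. As $t$ doubles, each group receives the columns on which its representative survives and the representative of its parent group does not. At each scale, the sum of $m^{1-1/d}N$ over the new subproblems exceeds its old value by at most a logarithmic factor.

\paragraph{Few calls per row.}
A subproblem has an arbitrary set of columns, for which nothing was precomputed. We therefore pay for the full list of $n^{1-1/d}$ intervals each time a row meets a pivot. This is affordable because a row belongs to one group per scale, and hence to $n^{o(1)}$ subproblems in total. A column may belong to polynomially many.

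\subsection{Related work}

\paragraph{Monge and geometric costs.}
Chen's sweep~\cite{Chen} is the starting point of this paper. Its hypothesis is incomparable with ours, and on Monge matrices with known orders both it and SMAWK are faster than our general bound. Chan~\cite{Chan} obtained truly subcubic shortest-path algorithms for weights given by piecewise algebraic functions of points in fixed dimension. Geometric methods use the coordinates and can be faster on such inputs, while our algorithm sees only the entries. The general subcubic algorithm of Alman and Vassilevska Williams~\cite{AVW} multiplies two matrices that are both given in advance.

\paragraph{Bounded VC-dimension.}
Building on Bj\"orklund and Lingas~\cite{BL}, Anand, van den Brand and McCarty~\cite{ABM} compute ordinary products of vectors with a Boolean matrix of VC-dimension $d$ in $\tilde\Oh(n^{2-1/d})$ time, after $\tilde\Oh(n^2)$ preprocessing. They also note that every proper hereditary class of Boolean matrices has bounded VC-dimension. Their method adds up differences between similar rows or columns, and their extension to real matrices pays for the number of distinct values in a column. We know of no earlier min-plus analogue for unrestricted weights. Our result needs more preprocessing than theirs, and a bound on both $B$ and $B^{\mathsf T}$.

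Abboud, Akmal, Safier and Wallheimer~\cite{AASW} showed that the Boolean bound is essentially optimal for bounded VC-density under the OMv conjecture. We claim no novelty for that hardness. Section~\ref{sec:lower} gives a short version that verifies~\eqref{eq:exponent} for all shifts.

\paragraph{Techniques.}
Karczmarz and Zheng~\cite{KZ} combine random pivots, Fredman's rearrangement~\cite{Fredman} and pseudodimension in a distance oracle for minor-free digraphs. Lemma~\ref{lem:order} is an implementation of the reweighting method of Chazelle and Welzl~\cite{CW}, and interval lists in such orders are used for diameter computation in~\cite{DHV}. Pruning by a sample follows Clarkson and Shor~\cite{CS}. Successive approximation of sets is the chaining method, used for discrepancy by Matou\v sek~\cite{Mat}. The new step is to turn chaining into a recursion on min-plus subproblems in which each row takes part in few calls.

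\section{Preliminaries}

Matrices have at most $n$ rows and at most $n$ columns, and $L=\lceil\log_2(n+1)\rceil$. Additions, subtractions and comparisons of entries cost one unit. So do operations on $\Oh(L)$-bit integers and uniform sampling from a range of such integers. For polynomially bounded integer inputs, the bounds hold on the word RAM. A \emph{witness} for a finite $(x\otimes B)_j$ is a row attaining the minimum.

\paragraph{The two counting conditions.}
In~\eqref{eq:sign} we may allow $y_j=+\infty$, because a sufficiently large finite value gives the same signs. Transposing~\eqref{eq:sign} shows that, for any $x$ and $y$, the sets $\{j:x_k+B_{kj}<y_j\}$ have at most $\pi_{B^{\mathsf T}}(t)$ distinct intersections with any $t$ given columns.

\paragraph{Sign patterns.}
A Boolean $h\times h$ matrix $H$ \emph{occurs} in $B$ if there are distinct rows $k_1,\dots,k_h$, distinct columns $j_1,\dots,j_h$ and reals $x_a,y_b$ such that
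\[
H_{ab}=\one\{x_a+B_{k_aj_b}<y_b\}\qquad\text{for all }a,b.
\]
The rows and columns may be listed in any order. A family of binary vectors \emph{shatters} a set of coordinates if it shows every binary vector on them. By the Sauer--Shelah lemma~\cite{Sauer,Shelah}, a family in $\{0,1\}^t$ that shatters no $e+1$ coordinates, where $e\ge1$, has at most $\sum_{i\le e}\binom ti\le2t^e$ members.

\begin{definition}[OMv exponent]
Let $\comv$ be the infimum of the exponents $\eta$ for which a Las Vegas algorithm preprocesses any Boolean $N\times N$ matrix in expected polynomial time and then computes its Boolean product with each query vector in $\Oh(N^\eta)$ expected time. The OMv conjecture implies $\comv=2$~\cite{HKNS}.
\end{definition}

\section{Products and recurrences for bounded threshold exponent}

In this section $B$ satisfies~\eqref{eq:exponent}.

\subsection{A column order for each pivot}

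For rows $p,k$ and a real $\theta$, put $R_p(k,\theta)=\{j:\theta+B_{kj}<B_{pj}\}$. Row $k$ beats row $p$ exactly on $R_p(k,x_k-x_p)$.

\begin{lemma}[Interval lists]\label{lem:order}
There is $\rho=\Oh(n^{1-1/d}L^2)$ with the following property. For each row $p$, we can build in $\Oh(n^{2+1/d})$ expected time a column order $\sigma_p$ and a structure of size $\Oh(n^2)$. Every set $R_p(k,\theta)$ is a union of at most $\rho$ intervals of $\sigma_p$, and the structure lists them in $\Oh(\rho L)$ time.
\end{lemma}

\begin{proof}
Let $f_k(j)=B_{pj}-B_{kj}$, with $f_k(j)=-\infty$ whenever $B_{kj}=+\infty$. Then $R_p(k,\theta)=\{j:f_k(j)>\theta\}$. For each $k$ these sets form a chain of at most $n+1$ members, obtained by sorting $f_k$. Call the members of all the chains \emph{ranges}. A range \emph{separates} two columns if it contains exactly one of them. The ranges separating a given pair form a contiguous run in each chain.

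Give every range weight $1$ and make every column active. While $N\ge2$ columns are active, put $\varepsilon_N=16L(\kappa/N)^{1/d}$ and choose a pair of active columns as follows. If $\varepsilon_N\ge1$, choose any pair. Otherwise let $t$ be the largest integer with $\kappa t^d<N$, so that $t\ge\frac12(N/\kappa)^{1/d}=8L/\varepsilon_N$. Draw $t$ ranges independently, with probabilities proportional to their weights. Since $\pi_B(t)<N$, some two active columns are separated by none of these ranges, and we choose them. In either case, record the pair as an edge, double the weight of every range separating it, and deactivate one of its columns. The recorded edges form a spanning tree.

Appendix~\ref{app:code} implements one draw, or the doubling of one run, in $\Oh(L)$ time. Each draw is within total variation distance $1/n\le\varepsilon_N/2$ of the intended distribution. Suppose that a pair is separated by more than an $\varepsilon_N$ fraction of the current weight. It escapes all $t$ draws with probability at most $(1-\varepsilon_N/2)^t\le e^{-4L}\le n^{-5}$. By a union bound over pairs and steps, with probability at least $1/2$ each step multiplies the total weight by at most $1+\varepsilon_N$.

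A range that separates $c$ tree edges ends with weight $2^c$. On the event above,
\[
2^c\le n(n+1)\exp\Bigl(\sum_{N\le n}\varepsilon_N\Bigr),\qquad\text{so}\qquad c=\Oh(n^{1-1/d}L^2).
\]
Here we used $\sum_{N\le n}N^{-1/d}\le n^{1-1/d}\sum_{N\le n}1/N$. Let $\sigma_p$ be a preorder of the tree. An Euler tour crosses the boundary of the range $2c$ times, and skipping repeated vertices adds no crossing. The range is therefore a union of at most $c+1$ intervals. We count the intervals of all ranges in $\Oh(n^2)$ time, by inserting the columns of each chain in order, and we restart if a count exceeds $\rho$.

A step takes $\Oh(Nt+nL)=\Oh(n^{1+1/d})$ time, using radix sort to find two equal sign vectors. This gives the construction time.

For each $k$, store $f_k$ in the order $\sigma_p$ in a balanced tree with subtree minima and maxima. A query descends only from nodes that contain both a member and a nonmember of $R_p(k,\theta)$. Each such node contains a boundary of one of the intervals, so each level has at most $2\rho$ of them.
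\end{proof}

\subsection{Covering the surviving entries}

Fix a query $x$. A \emph{subproblem} $(S,P)$ consists of a nonempty set $S$ of rows with finite $x_k$ and a nonempty set $P$ of columns. Define
\[
\Phi(S,P)=|S|^{1-1/d}|P|,\qquad g=36L^2\cdot2^{\lceil\sqrt{L\log_2(2L)}\rceil}.
\]
Assume that Lemma~\ref{lem:order} has been applied to every row.

\begin{lemma}[Rectangle cover]\label{lem:cover}
Let $(S,P)$ be a subproblem with $m=|S|>g^d$ and $N=|P|$. In expected time $\Oh\bigl(g^2L^2(m\rho+\Phi(S,P))\bigr)$ we can compute a row $p(j)\in S$ for each $j\in P$, and a list $\mathcal F$ of subproblems $(S',P')$ with $S'\subseteq S$ and $P'\subseteq P$, that satisfy the following conditions.
\begin{enumerate}
\item Every $(k,j)\in S\times P$ with $x_k+B_{kj}<x_{p(j)}+B_{p(j)j}$ lies in some $S'\times P'$.
\item Every subproblem in $\mathcal F$ has $|S'||P'|\le mN/\sqrt g$.
\item Every row belongs to at most $L$ subproblems in $\mathcal F$.
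\item $\sum_{(S',P')\in\mathcal F}\Phi(S',P')\le7\kappa L^2\,\Phi(S,P)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Pivots.} Draw $g^2$ rows independently and uniformly from $S$. For $j\in P$, let $p(j)$ minimize $x_p+B_{pj}$ among these pivots, and let $y_j$ be the minimum. Put
\[
E_k=\{j\in P:x_k+B_{kj}<y_j\}\qquad(k\in S).
\]
By symmetry, one more uniform row is strictly better than all the pivots at a fixed column with probability at most $1/(g^2+1)$. Hence $\mathbb E\sum_k|E_k|\le mN/g^2$. Repeat the draw until $\sum_k|E_k|\le2mN/g^2$. Each attempt succeeds with probability at least $1/2$.

The sets $E_k$ are kept as interval lists. Order $P$ by $p(j)$, and order the columns with $p(j)=p$ according to $\sigma_p$. On those columns $E_k$ agrees with $R_p(k,x_k-x_p)$. Thus $E_k$ consists of at most $g^2\rho$ intervals of the order on $P$. Lemma~\ref{lem:order} and binary searches for the endpoints produce them, and also $|E_k|$, in $\Oh(g^2\rho L)$ time. One attempt takes $\Oh(g^2N+NL+mg^2\rho L)$ time.

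Call $k$ \emph{heavy} if $|E_k|>N/g$, and \emph{light} otherwise. The set $S_*$ of heavy rows has size at most $2m/g$.

\emph{Groups.} Let $t_i=2^ig$, and let $\ell$ be the least index with $t_\ell^d\ge m$. The assumption $m>g^d$ gives $\ell\ge1$, and $t_{\ell-1}<m\le n$ gives $\ell+1\le L$. Draw a sequence of $t_{\ell-1}$ columns independently and uniformly from $P$. For $i<\ell$, two light rows are in the same \emph{group at level $i$} if their sets $E_k$ agree on the first $t_i$ columns of the sequence. The groups at level $\ell$ are the individual light rows.

Each level refines the preceding one, and level $i$ has at most $\kappa t_i^d$ groups. For $i<\ell$ this is the bound on $\pi_{B^{\mathsf T}}$, and for $i=\ell$ it follows from $m\le t_\ell^d$.

Let $\rep(\Gamma)$ be the smallest row of a group $\Gamma$. For a group at a positive level, let $\Gamma^-$ be the group containing it at the preceding level. Define
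\[
P_\Gamma=\begin{cases}
E_{\rep(\Gamma)}&\text{at level }0,\\
E_{\rep(\Gamma)}\setminus E_{\rep(\Gamma^-)}&\text{at levels }1,\dots,\ell.
\end{cases}
\]
If two sets $E_k,E_{k'}$ differ in more than $3LN/t_i$ columns, they agree on the first $t_i$ samples with probability at most $e^{-3L}\le(n+1)^{-4}$. There are fewer than $n^2L$ choices of $k,k',i$, so with probability at least $1/2$ this never happens. For a group $\Gamma$ at level $i\ge1$, both representatives lie in $\Gamma^-$, and $t_i=2t_{i-1}$. We then have
\begin{equation}\label{eq:width}
|P_\Gamma|\le6LN/t_i\qquad\text{for every group $\Gamma$ at every level $i$}.
\end{equation}
At level $0$ this holds because the representative is light. Repeat the draw of columns until~\eqref{eq:width} holds.

To compute level $i<\ell$, sort the first $t_i<m$ samples in the order on $P$. The intersection of $E_k$ with them consists of at most $g^2\rho$ maximal runs, found by binary search. Two rows are in the same group exactly when their lists of runs are equal, so sorting the lists finds the groups in $\Oh(mg^2\rho L)$ time. Merging two interval lists gives $P_\Gamma$ and its size in $\Oh(g^2\rho)$ time, and there are at most $mL$ groups. One attempt takes $\Oh(mg^2\rho L^2)$ time.

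\emph{The cover.} Let $\mathcal F$ consist of $(S_*,P)$ and all the pairs $(\Gamma,P_\Gamma)$, omitting pairs with an empty side.

For condition~1, let $j\in E_k$. A heavy row is covered by $(S_*,P)$. A light row lies in groups $\Gamma_0\supseteq\dots\supseteq\Gamma_\ell=\{k\}$, and $j\in E_{\rep(\Gamma_\ell)}$. The least $i$ with $j\in E_{\rep(\Gamma_i)}$ satisfies $(k,j)\in\Gamma_i\times P_{\Gamma_i}$.

For condition~2, the bound on $|S_*|$ and~\eqref{eq:width} give $|S'||P'|\le6LmN/g$, and $g\ge36L^2$. Condition~3 holds because a heavy row belongs to one pair and a light row to at most $\ell+1$.

For condition~4, the at most $\kappa t_i^d$ groups at level $i$ are disjoint subsets of $S$. H\"older's inequality and~\eqref{eq:width} give
\[
\sum_{\Gamma\text{ at level }i}|\Gamma|^{1-1/d}|P_\Gamma|
\le(\kappa t_i^d)^{1/d}\,m^{1-1/d}\,\frac{6LN}{t_i}
\le6\kappa L\,\Phi(S,P).
\]
There are at most $L$ levels, and $(S_*,P)$ contributes at most $\Phi(S,P)$.

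Finally, we write the subproblems out explicitly. Since $|P'|\le\Phi(S',P')$, conditions~3 and~4 bound their total length by $\Oh(mL+L^2\Phi(S,P))$. Together with $N\le\Phi(S,P)$, this gives the stated running time.
\end{proof}

\subsection{Vector and matrix products}

\begin{theorem}[Vector products]\label{thm:vector}
Let $B$ be an explicit matrix over $\mathbb R\cup\{+\infty\}$ with at most $n$ rows and columns, and with threshold exponent $d$ and constant $\kappa$. In $\Oh(n^{3+1/d})$ expected time we can build a structure of size $\Oh(n^3)$ that computes $x\otimes B$ and its witnesses, for any vector $x$ over $\mathbb R\cup\{+\infty\}$, in
\[
n^{2-1/d}\cdot2^{\Oh(\sqrt{L\log L})}
\]
expected time. The answers are always correct, and the time bound holds for adaptively chosen queries.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:order} to every row. Its guarantee has been checked for all ranges, so it holds for all future queries.

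A query keeps, for each column, the best candidate $x_k+B_{kj}$ seen so far and its row. It starts with the subproblem consisting of all rows with finite $x_k$ and all columns. A subproblem with $|S|\le g^d$ is solved directly, in time $\Oh(|S||P|)=\Oh(g\,\Phi(S,P))$. For any other subproblem, apply Lemma~\ref{lem:cover} with fresh random choices, offer the candidate $p(j)$ to each $j\in P$, and recurse on $\mathcal F$.

By condition~2, the recursion has depth at most
\[
\tau=\frac{4L}{\log_2g}=\Oh\bigl(\sqrt{L/\log L}\bigr).
\]
By condition~1, every entry of $S\times P$ is either no better than a candidate just offered or belongs to a child. Induction from the leaves shows that the stored values are the column minima.

By conditions~3 and~4, the subproblems at depth $i$ satisfy
\[
\sum|S|\le L^in,\qquad\sum\Phi(S,P)\le(7\kappa L^2)^i\,n^{2-1/d}.
\]
These inequalities hold for every outcome of the random choices. Summing the expected local costs over all depths gives
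\[
\Oh\Bigl((\tau+1)\,(7\kappa L^2)^\tau g^2L^2\,\bigl(n\rho+n^{2-1/d}\bigr)\Bigr).
\]
Both $(7\kappa L^2)^\tau$ and $g^2$ are $2^{\Oh(\sqrt{L\log L})}$, and $n\rho=\Oh(n^{2-1/d}L^2)$.
\end{proof}

\begin{corollary}[Shorter preprocessing and matrix products]\label{cor:product}
For such a matrix $B$ and any $1\le m\le n$, expected preprocessing time $\Oh(n^2m^{1+1/d})$ gives expected query time $n^{2+o(1)}m^{-1/d}$. For an arbitrary $n\times n$ matrix $A$, the product $A\otimes B$ and its witnesses take $n^{3-1/(d+2)+o(1)}$ expected time, including preprocessing.
\end{corollary}

\begin{proof}
Cut $B$ into $\lceil n/m\rceil^2$ blocks with sides at most $m$. Apply Theorem~\ref{thm:vector} to each block and take the minimum over the blocks meeting a column. For the matrix product, choose $m=\lceil n^{d/(d+2)}\rceil$ and query the $n$ rows of $A$.
\end{proof}

\subsection{Sequential partitioning}

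Let $C(k,j)$, for $0\le k<j\le n$, be fixed block costs. Given a vector $u$ of charges for the cuts, an optimal contiguous partition is described by
\begin{equation}\label{eq:dp}
D[0]=0,\qquad D[j]=u_j+\min_{0\le k<j}\{D[k]+C(k,j)\}.
\end{equation}

\begin{corollary}[Partition recurrences]\label{cor:dp}
Suppose that every rectangle $I\times J$ of $C$ with $\max I<\min J$ has threshold exponent $d$ with constant $\kappa$. After $\Oh(n^{3+1/d})$ expected preprocessing time, recurrence~\eqref{eq:dp} and an optimal partition can be computed for any $u$ in $n^{2-1/d+o(1)}$ expected time. An optimal partition into exactly $b$ blocks takes $b\,n^{2-1/d+o(1)}$ expected time.
\end{corollary}

\begin{proof}
Split $[0,n]$ recursively into halves $I,J$, and preprocess each rectangle $I\times J$. To evaluate an interval, first evaluate $I$. Then multiply the resulting values by the rectangle to obtain candidates for $J$, and evaluate $J$. Every pair $k<j$ lies in exactly one rectangle, which is processed after $D[k]$ is final and before $D[j]$ is needed.

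The $\Oh(n/m)$ rectangles of side about $m$ have total query time $nm^{1-1/d}n^{o(1)}$ and total preprocessing time $\Oh(nm^{2+1/d})$. Summing over the $\Oh(L)$ sizes gives the bounds, and the witnesses give the partition. For exactly $b$ blocks, make $b$ passes over the rectangles, each using the values of the preceding pass.
\end{proof}

\section{Applications}

\subsection{Families of costs}

\begin{proposition}[Threshold exponents]\label{prop:families}
The following matrices have the stated threshold exponent, with a constant that does not depend on their size.
\begin{enumerate}
\item A finite matrix that is Monge in some row and column orders has exponent $2$.
\item A finite matrix of fixed rank $r$ has exponent $r+1$.
\item For fixed $q\ge3$, the matrix of distances between two vertex sets of a $K_q$-minor-free digraph with positive lengths has exponent $q-1$.
\item The entrywise maximum, minimum or any other fixed order statistic of a fixed number of matrices with exponents $d_1,\dots,d_c$ has exponent $d_1+\dots+d_c$.
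\end{enumerate}
\end{proposition}

\begin{proof}
Each family is closed under transposition, so it suffices to bound $\pi_B$.

For item~1, use the Monge orders and assume $k_1\le\dots\le k_t$. At column $j$, sort the indices $i$ by $\theta_i+B_{k_ij}$, breaking ties by $i$. The sign vector indicates a prefix of this permutation. Differences of rows are monotone in $j$, so each pair of indices changes order at most once. The permutations can therefore be connected by at most $\binom t2$ adjacent transpositions in total, and each transposition changes one prefix. This gives at most $t+1+\binom t2\le2t^2$ sign vectors.

For item~2, write $B_{kj}=\langle a_k,b_j\rangle$. The sign vector is determined by the face containing $(b_j,y_j)$ in an arrangement of $t$ hyperplanes in $\mathbb R^{r+1}$. There are $\Oh(t^{r+1})$ faces.

For item~3, we use the theorem that the balls of a $K_q$-minor-free digraph with positive lengths shatter no $q$ vertices (\cite{LW} and \cite[Corollary~2.6]{KZ}). Choose $\Lambda$ with $\theta_i+\Lambda>0$ for all $i$. Add new vertices $v_i$ and arcs $v_i\to k_i$ of length $\theta_i+\Lambda$. Pendant vertices create no $K_q$ minor. The sign vector of $j$ indicates the vertices $v_i$ whose distance to $j$ is less than $y_j+\Lambda$. It is the trace of a ball in the reversed graph, so the Sauer--Shelah lemma applies.

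For item~4, the sign vector of a column is determined by its sign vectors in the $c$ matrices.
\end{proof}

In each case, Theorem~\ref{thm:vector} needs only the resulting matrix. It does not need the orders, the factorization, the graph or the component matrices.

\subsection{Forbidden patterns and few violations}

\begin{lemma}[One forbidden pattern]\label{lem:pattern}
If some Boolean $h\times h$ matrix $H$ does not occur in $B$, then $B$ has threshold exponent $d_h=h+\lceil\log_2h\rceil$ with constant $2$.
\end{lemma}

\begin{proof}
Suppose that the sign vectors in~\eqref{eq:sign} shatter $d_h$ of the pairs $(k_i,\theta_i)$. Two pairs with the same row define nested sets of columns, so the shattered pairs have distinct rows. Append $\lceil\log_2h\rceil$ rows to $H$ to make its columns distinct. Each extended column is the sign vector of a column of $B$, and these columns of $B$ are distinct. Hence $H$ occurs, a contradiction. The Sauer--Shelah lemma gives $\pi_B(t)\le2t^{d_h}$. For $B^{\mathsf T}$, apply the same argument to $H^{\mathsf T}$.
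\end{proof}

Call an $h\times h$ submatrix a \emph{violation} of $H$ if $H$ occurs in it.

\begin{theorem}[Few violations of any pattern]\label{thm:violations}
Fix $h$ and $0<\gamma\le2h$. Suppose that, for some Boolean $h\times h$ matrix $H$, at most an $n^{-\gamma}$ fraction of the $h\times h$ submatrices of an $n\times n$ matrix $B$ are violations of $H$. After expected polynomial preprocessing, $x\otimes B$ can be computed exactly in
\[
n^{2-\gamma/((2h+1)d_h)+o(1)}
\]
expected time. The algorithm is given $h$ and $\gamma$, but neither $H$ nor the violations.
\end{theorem}

\begin{proof}
Put $m=\lfloor n^{\gamma/(2h+1)}\rfloor$. Permute the rows and columns independently at random and cut $B$ into $\lceil n/m\rceil^2$ blocks with sides at most $m$. Call a block \emph{bad} if every Boolean $h\times h$ matrix occurs in it. A bad block contains a violation of $H$, which has probability at most $n^{-\gamma}m^{2h}\le1/m$.

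Whether a given pattern occurs on given lists of $h$ rows and columns is a system of difference constraints of constant size. We can therefore identify the bad blocks in polynomial time. Repeat the permutations until at most a $2/m$ fraction of the blocks are bad, which takes at most two attempts in expectation.

A query scans the bad blocks in $\Oh(n^2/m)$ time. By Lemma~\ref{lem:pattern} and Theorem~\ref{thm:vector}, the other blocks take $n^{2+o(1)}m^{-1/d_h}$ expected time in total.
\end{proof}

\subsection{Shortest paths}

The distance matrix of a graph need not inherit a property of its arc lengths. We use the standard separation of short and long paths~\cite{Zwick,Chan}, in which the right factor of every structured product is the original matrix.

\begin{corollary}[All-pairs shortest paths]\label{cor:apsp}
Let $W$ be the matrix of nonnegative real arc lengths of an $n$-vertex digraph, with $+\infty$ for missing arcs. If $W$ has threshold exponent $d$ with constant $\kappa$, then all distances can be computed with high probability in $n^{3-1/(2d+3)+o(1)}$ expected time.
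\end{corollary}

\begin{proof}
Put $\ell=\lceil n^{1/(2d+3)}\rceil$, and preprocess $W$ by Corollary~\ref{cor:product} with $m=\lceil n^{2d/(2d+3)}\rceil$. Starting from the min-plus identity, $\ell$ iterations of $X\gets\min\{X,X\otimes W\}$ account for all paths with at most $\ell$ arcs. They take $\ell n^{3+o(1)}m^{-1/d}$ expected time.

For every pair that needs a longer shortest path, fix one that is simple. With high probability, a sample of $\Oh(nL/\ell)$ vertices meets all these paths. Run Dijkstra's algorithm from and to each sampled vertex, and minimize over the sample for each pair. This takes $\Oh(n^3L/\ell)$ time. The preprocessing and both stages satisfy the stated bound.
\end{proof}

\section{Product lower bounds and hereditary classes}\label{sec:lower}

\subsection{The query exponent}

Let $c_d$ be the infimum of the exponents $\beta\ge1$ with the following property. For every $\kappa$, there is a Las Vegas structure with expected polynomial preprocessing and $\Oh(n^\beta)$ expected query time for matrices of threshold exponent $d$ and constant $\kappa$.

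\begin{theorem}[Exponent transfer]\label{thm:lower}
For every integer $d\ge2$,
\[
\Bigl(1-\frac1{2d}\Bigr)\comv\le c_d\le2-\frac1d.
\]
The lower bound holds on the word RAM already for matrices and vectors with entries in $\{0,1\}$. In that model, the OMv conjecture implies $c_d=2-1/d$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:vector}. For the lower bound, fix $0<\gamma<1/2$ and put $\alpha=1/d+\gamma$ and $z=\lceil2/\gamma\rceil$. Given a Boolean $N\times N$ matrix $G$ with $N\ge2$, let $q=\lceil N^{\alpha/(2-\alpha)}\rceil$ and $n=Nq$. Then $q^2\ge n^\alpha$ and $n=\Theta(N^{2/(2-\alpha)})$.

Replace each entry of $G$ by a $q\times q$ block of ones. For each entry $G_{ab}=1$, independently change a uniformly random position of its block to zero. Call the resulting matrix $B$. A fixed $d\times z$ or $z\times d$ submatrix is entirely zero with probability at most $q^{-2dz}$, because each block has at most one zero. The probability that some such submatrix is entirely zero is at most
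\[
2n^{d+z}n^{-\alpha dz}=2n^{d-\gamma dz}\le2n^{-d}\le\tfrac12.
\]
Test for this event in polynomial time, and repeat until it does not occur.

We now verify~\eqref{eq:exponent}. Fix $t$ pairs $(k_i,\theta_i)$ and a vector $y$. At most $zt^d$ columns have $d$ or more zeros in the rows involved. For any other column, the sign vector is determined by two pieces of data. The first is its set of zeros in these rows, with at most $2t^{d-1}$ possibilities. The second is which of the $2t$ numbers $\theta_i,\theta_i+1$ are below $y_j$, with at most $2t+1\le3t$ possibilities. Thus $\pi_B(t)\le(z+6)t^d$. The same argument applies to $B^{\mathsf T}$.

For a Boolean query $v$, set $x_k=0$ on the copies of each row $a$ with $v_a=1$, and $x_k=1$ elsewhere. Coordinate $b$ of the Boolean product $vG$ is $1$ exactly when $x\otimes B$ vanishes on some copy of column $b$. The translation takes $\Oh(n)$ time. Query time $\Oh(n^\beta)$ therefore gives $\comv\le2\beta/(2-\alpha)$. Letting $\gamma$ tend to zero proves the bound.
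\end{proof}

\subsection{Classes closed under submatrices}

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Let $\mathcal C$ be a class of matrices over $\mathbb R\cup\{+\infty\}$ that is closed under taking submatrices. Exactly one of the following holds.
\begin{enumerate}
\item Some Boolean $h\times h$ matrix occurs in no member of $\mathcal C$. Then, after expected polynomial preprocessing, vector products with members of $\mathcal C$ take $n^{2-1/d_h+o(1)}$ expected time.
\item Every Boolean $N\times N$ matrix $G$ occurs in an $N\times N$ member $B$ of $\mathcal C$. Then each Boolean product with $G$ reduces to one min-plus product with $B$ and $\Oh(N)$ further operations.
\end{enumerate}
Suppose in the second case that $B$ and the shifts can be constructed from $G$ in polynomial time, with all finite values polynomially bounded integers. Then a Las Vegas word-RAM structure for $\mathcal C$ with polynomial preprocessing and $\Oh(n^{2-\varepsilon})$ expected query time, for some $\varepsilon>0$, would refute the OMv conjecture.
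\end{theorem}

\begin{proof}
If some pattern is excluded, apply Lemma~\ref{lem:pattern} and Theorem~\ref{thm:vector}. Otherwise $G$ occurs in a member, and we take $B$ to be the submatrix on the rows and columns used. After relabelling, $G_{kj}=\one\{x_k+B_{kj}<y_j\}$. Given a Boolean vector $v$, let $x'_k=x_k$ if $v_k=1$ and $x'_k=+\infty$ otherwise. Then $(vG)_j=1$ exactly when $(x'\otimes B)_j<y_j$. Under the additional assumption, constructing $B$ is part of polynomial preprocessing, so the structure for $\mathcal C$ gives $\comv<2$.
\end{proof}

\section{Conclusions and open problems}

Excluding any one sign pattern from all shifts of a cost matrix gives truly subquadratic vector products after polynomial preprocessing. For threshold exponent $d$ the query exponent is at most $2-1/d$, and for integer $d\ge2$ this is optimal under the OMv conjecture. The following questions remain.
\begin{enumerate}
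\item \textbf{One-sided bounds.} The interval lists use $\pi_B$ and the groups use $\pi_{B^{\mathsf T}}$. Does a bound of $\Oh(t^d)$ on just one of them give the exponent $2-1/d$?
\item \textbf{Preprocessing.} Near-quadratic preprocessing with the same query time would improve the matrix product to $n^{3-1/d+o(1)}$.
\item \textbf{Deterministic queries.} Both the pivots and the groups in Lemma~\ref{lem:cover} are chosen by sampling. Can they be found deterministically within the same bound?
\item \textbf{Almost-linear time.} Monge matrices have threshold exponent $2$, yet admit linear-time products. Is there an order-independent parameter that explains this and also recovers the bound of~\cite{Chen} for few adjacent violations?
\end{enumerate}

\appendix
\section{Pseudocode and range weights}\label{app:code}

\begin{center}\small
\begin{tabularx}{\linewidth}{@{}rX@{}}
\toprule
\multicolumn{2}{@{}l}{\textbf{Algorithm 1}\quad $\operatorname{SOLVE}(S,P)$ for a fixed query $x$}\\
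\midrule
1:&If $S$ or $P$ is empty, return. If $|S|\le g^d$, offer every entry of $S\times P$ and return.\\
2:&Draw $g^2$ pivots from $S$, find $p(j)$ for $j\in P$, and compute the interval lists of the sets $E_k$.\\
3:&If $\sum_k|E_k|>2|S||P|/g^2$, go to line 2. Otherwise offer $p(j)$ to each $j\in P$.\\
4:&Put $S_*=\{k\in S:|E_k|>|P|/g\}$.\\
5:&Draw columns from $P$, group $S\setminus S_*$ at levels $0,\dots,\ell$, and compute the sets $P_\Gamma$.\\
6:&If~\eqref{eq:width} fails, go to line 5.\\
7:&Call $\operatorname{SOLVE}(S_*,P)$, and call $\operatorname{SOLVE}(\Gamma,P_\Gamma)$ for every group $\Gamma$.\\
\bottomrule
\end{tabularx}
\end{center}

The weights in Lemma~\ref{lem:order} can have many bits, so we store them implicitly. Put the $\Oh(n^2)$ ranges, chain by chain, at the leaves of a balanced binary tree. Each node has an integer tag counting the doublings applied to its whole subtree. It also stores the weight of its subtree, without the tags of its strict ancestors, as a floating-point number with an $\Oh(L)$-bit mantissa and exponent.

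Doubling a run increments $\Oh(L)$ tags and recomputes $\Oh(L)$ sums. Each sum is recomputed from its two children and its tag, so rounding errors accumulate only over the height of the tree. A draw descends from the root and chooses each child in proportion to its stored weight, using $\Oh(L)$ random bits per choice. With a sufficiently large constant in the precision, each choice has the correct probability up to an additive error of $n^{-2}$ divided by the height. The resulting distribution is within total variation distance $1/n$ of the weighted one.

\end{document}
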